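# Relax then Converge: On Monotone Compensations and Tighter MAP Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A relaxation of a maximum a posteriori (MAP) problem can be tightened by adding unary parameters, which leaves its treewidth unchanged. Choi and Darwiche proved that parameters solving their REC-I equations give upper bounds on the MAP value. They left open whether these bounds are always as good as the relaxation, and had only empirical evidence that their algorithm lowers them monotonically. We show that both properties can fail, and that changing one step size restores them. With this change, every iterate gives an upper bound under every partial assignment, the bound on the MAP value never increases, and the parameters converge to a REC-I compensation. The result extends to weighted compensations, and gives a fully parallel, convergent algorithm for a broad class of convex max-product approximations. Finally, we show that the best REC-I bound equals the optimum of dual decomposition, and give a second update that can go strictly below this optimum using the same unary parameters.

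## 1 Introduction

Upper bounds on the MAP value of a graphical model are used to certify solutions and to prune search. Such a bound can be obtained by dropping equivalence constraints until the model is tractable. Choi and Darwiche [1] proposed to compensate for each dropped constraint with two unary factors. Their Theorems 3 and 4 state that if these factors satisfy a system of equations, called REC-I, then a rescaling of the compensated model bounds the original one from above.

That guarantee is conditional on having solved the equations. It does not say that a solution exists, that their algorithm finds one, or that a solution improves on the relaxation when several constraints are dropped. Later work on dual decomposition has stronger guarantees [2, 3]. In particular, Voráček and Werner [3] proved that max-sum diffusion and max-marginal averaging converge to fixed points. Their theorem concerns updates of one coordinate at a time, each preserving the value of every valid assignment. The REC-I updates have neither property.

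We first make the REC-I guarantee unconditional. We give an algorithm that updates all parameters at once, at the same cost per iteration as the original. Its bounds are valid at all times, its bound on the MAP value is monotone, and its parameters converge (Theorem 1). Second, we tighten the resulting compensation under all partial assignments simultaneously, and can thereby pass the best bound that dual decomposition obtains from the same relaxation (Theorem 2). Third, we show that the original algorithm can converge to a bound worse than the relaxation it started from (Theorem 3).

All proofs are in Appendix A.

## 2 MAP Assignments

A model $\mathcal M$ has finitely many variables with finitely many states, strictly positive factors $\psi_a$, and $k\ge1$ equivalence constraints. A constraint $e$ requires two or more variables, with a common set of states, to agree. An assignment $\mathbf x$ is *valid* if it satisfies every constraint. Put $F(\mathbf x)=\sum_a\log\psi_a(\mathbf x_a)$. For a partial assignment $\mathbf z$, let $\mathsf{map}(\mathbf z)$ be the maximum of $F$ over the valid assignments compatible with $\mathbf z$, or $-\infty$ if there are none. Let $\mathsf{map}^\star$ be the maximum over all valid assignments.

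For any other function $H$ of assignments, $H(\mathbf z)$ denotes its maximum over all assignments compatible with $\mathbf z$, valid or not, and $H^\star$ denotes its overall maximum.

## 3 Relaxation

We relax all $k$ constraints, since a constraint that we want to keep can be eliminated by merging its variables. The resulting bound is $\mathsf{r\text{-}map}^\star=F^\star$.

An *end* is a pair $v=(e,X_v)$ consisting of a constraint and one of its variables. We partition the variables into *blocks* $\alpha$, so that each factor lies within a block and each block contains the variable of some end. A single block is always allowed. We write $v\in e$ for the ends of a constraint, $v\in\alpha$ for the ends whose variable lies in $\alpha$, and $F=\sum_\alpha F_\alpha$.

Functions $\lambda_v(X_v)$ are *multipliers* if $\sum_{v\in e}\lambda_v(x)=0$ for every constraint $e$ and state $x$. They define

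$$L_\alpha(\mathbf x)=F_\alpha(\mathbf x)+\sum_{v\in\alpha}\lambda_v(x_v),\qquad \mathsf{dual}(\lambda)=\sum_\alpha L_\alpha^\star,\qquad \mathsf{lp}^\star=\min_\lambda\mathsf{dual}(\lambda).$$

On valid assignments $\sum_\alpha L_\alpha=F$, so $\mathsf{map}^\star\le\mathsf{lp}^\star\le\mathsf{dual}(0)=\mathsf{r\text{-}map}^\star$. The minimum is attained, being the value of a bounded linear program (LP). It is the best bound of dual decomposition for this relaxation [2].

## 4 Compensation

A compensation attaches an arbitrary log factor $\theta_v(X_v)$ to each end. Its values on a block are

$$\mathsf{c\text{-}map}_\alpha(\mathbf x)=F_\alpha(\mathbf x)+\sum_{v\in\alpha}\theta_v(x_v).$$

The setting of [1] has one block, and each constraint has two ends $i$ and $j$. Write $g_i(x)=\frac1{1+k}\mathsf{c\text{-}map}(X_i=x)$. The compensation is REC-I if

$$g_i(x)=g_j(x)=\theta_i(x)+\theta_j(x)\tag{1}$$

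for every constraint and state. Its bound is then $\frac1{1+k}\mathsf{c\text{-}map}^\star$.

### 4.1 Intuitions: A Compensation That Loosens

For $k=1$, this bound is at most $\mathsf{r\text{-}map}^\star$ [1]. Two constraints are enough to break this inequality.

**Proposition 1** *For every $B>0$ there is a model with four binary variables, $k=2$ and $\mathsf{r\text{-}map}^\star=\mathsf{map}^\star=0$, that has a REC-I compensation with bound $B$.*

The quality of a compensation therefore depends on which solution of Equation 1 an algorithm reaches.

### 4.2 Intuitions: Two Kinds of Parameters

The algorithm of [1] initializes all parameters to $\frac12\mathsf{r\text{-}map}^\star$. With its damping of $\frac12$, it then repeats $\theta_i\leftarrow\frac12\theta_i+\frac12(g_j-\theta_j)$ at all ends simultaneously. In terms of $s=\theta_i+\theta_j$ and $\lambda=\frac12(\theta_i-\theta_j)$, this update is

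$$s\leftarrow\tfrac12(g_i+g_j),\qquad\lambda\leftarrow\lambda+\eta\,(g_j-g_i),\tag{2}$$

with $\eta=\frac14$. The sum $s$ estimates a MAP value, while $\lambda$ acts as a multiplier.

An assignment can be affected by the multipliers at all $2k$ ends, and the estimates $s$ respond to this only gradually. The multipliers can thus overshoot. We propose the step

$$\eta=\frac1{4k},$$

with the update of $s$ left as it is. The two algorithms coincide when $k=1$.

### 4.3 General Properties

Our results hold for a larger family of compensations. Choose a weight $m_v>0$ for each end and a scale $\rho_\alpha\in(0,1]$ for each block. Put $m_\alpha=\sum_{v\in\alpha}m_v$ and $m_e=\sum_{v\in e}m_v$. For $v\in\alpha$, define

$$c_v=m_v\frac{1-\rho_\alpha}{\rho_\alpha},\qquad G_\alpha=\frac{\rho_\alpha}{m_\alpha}\,\mathsf{c\text{-}map}_\alpha,\qquad g_v(x)=G_\alpha(X_v=x).$$

We call a compensation *weighted REC-I* if each constraint $e$ has a function $s_e$ such that

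$$g_v=s_e\ \text{ for all }v\in e,\qquad\sum_{v\in e}\theta_v=\Big(\sum_{v\in e}c_v\Big)s_e.\tag{3}$$

For any compensation, we approximate $\mathsf{map}(\mathbf z)$ by

$$U(\mathbf z)=\sum_\alpha\rho_\alpha\,\mathsf{c\text{-}map}_\alpha(\mathbf z)=\sum_\alpha m_\alpha G_\alpha(\mathbf z).$$

In the setting of [1], the *standard weights* are $m_v=\frac1{2k}$ and $\rho=\frac1{1+k}$. They give $c_v=\frac12$ and $U=\frac1{1+k}\mathsf{c\text{-}map}$, and Equation 3 becomes Equation 1.

**Proposition 2** *Every weighted REC-I compensation satisfies $\mathsf{map}(\mathbf z)\le U(\mathbf z)$ for all $\mathbf z$, and $\mathsf{lp}^\star\le U^\star$.*

## 5 Algorithms to Find Compensations

---

**Algorithm 1** Monotone Compensation

**input:** a model, weights $m_v$ and $\rho_\alpha$, and multipliers $\lambda^0$ (zero by default)

1. $\theta^0_v\leftarrow\lambda^0_v+c_vL^\star_\alpha/m_\alpha$ for each block $\alpha$ and $v\in\alpha$, with $L_\alpha$ formed from $\lambda^0$
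2. **for** $t=0,1,2,\dots$ **do**, for all constraints $e$ and ends $v\in e$ in parallel:
3. &emsp; compute the max-marginals $g^t_v$ of the compensation $\theta^t$
4. &emsp; $s^{t+1}_e\leftarrow\sum_{v\in e}(m_v/m_e)\,g^t_v$
5. &emsp; $\lambda^{t+1}_v\leftarrow\lambda^t_v+m_v\,(s^{t+1}_e-g^t_v)$
6. &emsp; $\theta^{t+1}_v\leftarrow\lambda^{t+1}_v+c_v\,s^{t+1}_e$

---

With standard weights and $\lambda^0=0$, Algorithm 1 has the initialization of [1] and performs Equation 2 with $\eta=\frac1{4k}$. Each iteration requires one computation of max-marginals in the relaxed structure. Our main result is the following.

**Theorem 1** *Run Algorithm 1 on any model, with any weights and any initial multipliers, and let $U_t$ be the approximation given by $\theta^t$. Then:*

1. *$\mathsf{map}(\mathbf z)\le U_t(\mathbf z)$ for every $t\ge0$ and every partial assignment $\mathbf z$.*
2. *$\mathsf{dual}(\lambda^0)=U_0^\star\ge U_1^\star\ge U_2^\star\ge\dots\ge\mathsf{lp}^\star$. In particular, the default start gives $U_t^\star\le\mathsf{r\text{-}map}^\star$ for all $t$.*
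3. *$\sum_t\|\theta^{t+1}-\theta^t\|_\infty<\infty$, and $\theta^t$ converges to a weighted REC-I compensation.*

Part 1 gives the conclusions of Theorems 3 and 4 of [1] at every iterate, so a branch-and-bound solver may stop the algorithm at any time. By Part 3, only $O(1/\varepsilon)$ iterations change a parameter by more than $\varepsilon$. The constant depends on the instance, and we claim no polynomial bound on it.

**Corollary 1** *For every model and all weights, weighted REC-I compensations exist, and the smallest of their bounds is exactly $\mathsf{lp}^\star$. Algorithm 1 converges to one with this bound if $\lambda^0$ minimizes $\mathsf{dual}$.*

Theorem 1 also applies to convex max-product belief propagation. Consider a factor graph in which every variable occurs in some factor, with counting numbers $\kappa_a$ for factors and $\kappa_i$ for variables. Its fixed points are characterized, up to normalization, by log beliefs satisfying [4]

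$$\sum_a\log\psi_a=\sum_a\kappa_ab_a+\sum_i\kappa_ib_i,\qquad\max_{\mathbf x_a\sim x_i}b_a(\mathbf x_a)=b_i(x_i)\ \text{ for }i\in a.\tag{4}$$

**Corollary 2** *Suppose there are $c_{ia}\ge0$ with $\sum_{i\in a}c_{ia}<\kappa_a$ for all $a$, and $\kappa_i+\sum_{a\ni i}c_{ia}\ge0$ for all $i$. Then for suitable weights, Algorithm 1 on the fully disconnected relaxation converges to beliefs satisfying Equation 4. The hypothesis holds for tree-reweighted counting numbers on a connected pairwise graph with positive edge appearance probabilities.*

The hypothesis is the strict concavity condition of Hazan and Shashua [5, Definition 1], which allows negative $\kappa_i$.

By Proposition 2, no solution of Equation 3 has a bound below $\mathsf{lp}^\star$. We can go further by using the agreement of ends that lie in the same block. For an end $v$ of constraint $e$ in block $\alpha$, let

$$h_v(x)=G_\alpha\big(X_u=x\text{ for all ends }u\text{ of }e\text{ in }\alpha\big).$$

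These values are found by conditioning, at the cost of at most one inference in the relaxed structure per constraint and state. Given a weighted REC-I compensation, we fix $\lambda_v=\theta_v-c_vs_e$ and repeat, at all ends simultaneously,

$$\theta_v\leftarrow\lambda_v+c_vh_v.\tag{5}$$

**Theorem 2** *Let $U_0$ be the approximation of a weighted REC-I compensation, and let $U_1,U_2,\dots$ result from Equation 5. Let $\Delta_v=G^\star_\alpha-\max_xh_v(x)\ge0$ be computed in the initial compensation. Then:*

1. *$\mathsf{map}(\mathbf z)\le U_{t+1}(\mathbf z)\le U_t(\mathbf z)$ for every $t\ge0$ and every $\mathbf z$.*
2. *The parameters converge geometrically, with ratio at most $1-\min_\alpha\rho_\alpha$.*
3. *$U_1^\star\le U_0^\star-\sum_\alpha(1-\rho_\alpha)\sum_{v\in\alpha}m_v\Delta_v$.*

Suppose we use standard weights and start from the best compensation of Corollary 1. If some constraint is violated by all of its optimal assignments, then $U^\star_1<\mathsf{lp}^\star$. The new bound is then strictly better than every REC-I bound and every dual decomposition bound for the same relaxation.

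## 6 Examples

Our first example shows that the original algorithm needs to be changed. Take $k=19$ constraints $X_e\equiv X'_e$ over distinct variables with states $\{0,1,2\}$, and define two sets of assignments:

- $T$ contains those with $x_e\in\{0,2\}$ and $x'_e\in\{0,1\}$ for all $e$.
- $Y$ contains those with $(x_e,x'_e)=(2,1)$ for exactly one $e$, and $(x_e,x'_e)=(1,2)$ for all others.

Let $F$ be $0$ on $T$, $-1$ on $Y$, and $-M$ elsewhere, for $M>0$. The all-zero assignment is valid, so $\mathsf{r\text{-}map}^\star=\mathsf{map}^\star=0$.

**Theorem 3** *For all sufficiently large $M$, the REC-I algorithm of [1], with its suggested initialization and damping, converges on this model to a REC-I compensation whose bound exceeds $0.12$.*

The original algorithm thus starts with the exact value and permanently loses it. Scaling $F$ makes the loss arbitrarily large. By Theorem 1, Algorithm 1 with its default start keeps the bound at $0$.

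Our second example shows that the gain of Theorem 2 can grow with the model. Consider Max-Cut on a triangular lattice, wrapped on a torus whose sides are divisible by three. These graphs have unbounded treewidth, and their edges partition into $n$ upward triangles. A cut contains at most two edges of each triangle, and one color class of a 3-coloring achieves this. Hence $\mathsf{map}^\star=2n$.

Make each triangle a block with its own copies of its variables, and open it into a path $A-B-C-A'$. One constraint ties the copies of each vertex. Each path has two alternating assignments of value $3$. If we average over these in every block, all multiplier terms cancel, so $\mathsf{lp}^\star=3n$.

Give the ends $A,A'$ weight $p/2$ each and the ends $B,C$ weight $(1-p)/2$ each, where $0<p<1$, and use a common scale $\rho$. Then $\lambda=0$ and $s=3$ define a weighted REC-I compensation. By symmetry between the two states, the functions $h_v$ remain constant functions under Equation 5. Their weighted average $H$ evolves by $H\leftarrow\rho(3-p)+(1-\rho)H$, and so tends to $3-p$. The bound tends to

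$$\big(3-p(1-\rho)\big)\,n.$$

With $p$ near $1$ and $\rho$ near $0$, unary parameters on a relaxation of treewidth one remove all but an arbitrarily small fraction of the LP gap.

## 7 Discussion

The framework of relaxing and compensating, and Equation 1, are due to Choi and Darwiche [1]. They later cast dual decomposition as a compensation, and used joint values like our $h_v$ to choose constraints to recover [2]. Proposition 1 and Theorem 3 answer the open point of [1] negatively, and Theorem 1 obtains the desired behavior with a different step.

Equation 3 is a form of convex max-product. For that setting, Weiss, Yanover and Meltzer [4] obtained a fixed point corresponding to the LP solution from a zero-temperature limit, and Corollary 1 is the counterpart for REC-I. Many algorithms improve a dual bound monotonically [5, 6, 7], including parallel ones [8]. Convergence of the bound does not, however, imply convergence of the parameters. The closest result on the parameters that we know of is that of Voráček and Werner [3], for sequential averaging. When all $\rho_\alpha=1$, Algorithm 1 is a damped, simultaneous form of such averaging. Theorem 1 covers this case, and also the cases $\rho_\alpha<1$, where the estimates $s$ feed back into the model.

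Our proof borrows the geometrically weighted sum of sorted values from [3]. A similar device is used for consensus dynamics in [9]. The new ingredients are the quantities that we sort, which we call levels, and a criterion that allows all of them to move at once.

Bounds tighter than the basic LP can also be obtained by adding clusters [10, 11], or by singleton consistency with super-reparametrizations [12]. The approximations of Theorem 2 are super-reparametrizations in which the original factors are only rescaled and unary terms are added. Equation 5 also resembles the discounted recursions of Felzenszwalb and Svaiter [13]. We do not claim to dominate these methods; triangle clusters, for instance, solve our second example.

Our results assume positive factors, and Theorem 1 does not assert that the default start reaches $\mathsf{lp}^\star$. We have not evaluated the algorithms empirically.

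## A Proofs

When a block $\alpha$ and an assignment $\mathbf x$ of it are fixed, we omit them from the notation. We write $\ell=L_\alpha/m_\alpha$, $s_v=s_e(x_v)$ for $v\in e$, and

$$\langle f\rangle=\sum_{v\in\alpha}\frac{m_v}{m_\alpha}f_v(x_v).$$

We also write $y^+=\max(y,0)$. Three facts follow directly from the definitions.

- **(A)** $g_v(x_v)\ge G(\mathbf x)$ for each end of the block, so $\langle g\rangle\ge G$.
- **(B)** If $\theta_v=\lambda_v+c_vf_v$ for all $v\in\alpha$, then $G=\rho\ell+(1-\rho)\langle f\rangle$.
- **(C)** If $\ell\le G$ everywhere for some multipliers, then $\mathsf{map}(\mathbf z)\le U(\mathbf z)$ and $\mathsf{lp}^\star\le U^\star$. Indeed, $\sum_\alpha m_\alpha\ell_\alpha$ equals $F$ on valid assignments and has maximum $\mathsf{dual}(\lambda)$.

### A.1 Propositions 1 and 2

For Proposition 1, take constraints $X_1\equiv X_1'$ and $X_2\equiv X_2'$ over states $\{0,1\}$. Let $F=-B$ at $(x_1,x_1',x_2,x_2')=(1,0,1,0)$ and $F=0$ elsewhere. Put $\theta(X_e=x)=B(\frac12+x)$ and $\theta(X'_e=x)=B(\frac12-x)$. Then

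$$\mathsf{c\text{-}map}(\mathbf x)=2B+B\min(1,\ x_1-x_1'+x_2-x_2').$$

After any one variable is fixed, the minimum can still equal $1$. All max-marginals are therefore $3B$. The two parameters of each constraint and state sum to $B$, so Equation 1 holds, with bound $B$. ∎

For Proposition 2, Equation 3 shows that $\lambda_v=\theta_v-c_vs_e$ are multipliers. By (A) and (B),
$$G=\rho\ell+(1-\rho)\langle g\rangle\ge\rho\ell+(1-\rho)G.$$
Hence $\ell\le G$, and (C) applies. ∎

### A.2 Theorem 1, Parts 1 and 2

Lines 4 and 5 preserve $\sum_{v\in e}\lambda_v=0$. By (B), $G^0=\rho\ell^0+(1-\rho)(\ell^0)^\star$. Thus $\ell^0\le G^0$ and $U_0^\star=\mathsf{dual}(\lambda^0)$. Line 5 gives

$$\ell^{t+1}-\langle s^{t+1}\rangle=\ell^t-\langle g^t\rangle.\tag{6}$$

If $\ell^t\le G^t$, the right side is nonpositive by (A). By (B), $G^{t+1}$ lies between $\ell^{t+1}$ and $\langle s^{t+1}\rangle$. Induction gives

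$$\ell^t\le G^t\le\langle s^t\rangle\qquad(t\ge1).\tag{7}$$

Part 1 and the inequality $U^\star_t\ge\mathsf{lp}^\star$ follow from (C). Finally, Equation 7 and Line 4 give

$$U^\star_{t+1}\le\sum_em_e\max_xs^{t+1}_e(x)\le\sum_vm_v\max_xg^t_v(x)=\sum_\alpha m_\alpha(G^t_\alpha)^\star=U^\star_t.\qquad∎$$

### A.3 A Convergence Criterion

For $y,y'\in\mathbb R^P$, define the *movement above $\tau$* by

$$\epsilon(\tau)=\max_q\big|\max(y'_q,\tau)-\max(y_q,\tau)\big|.$$

**Lemma 1** *Let $(y^t)$ be a bounded sequence in $\mathbb R^P$, and let $C\ge1$. Suppose that for all consecutive terms $y,y'$, each coordinate with $y'_p>y_p$ satisfies $y'_p-y_p\le C\epsilon(y'_p)$. Then $\sum_t\|y^{t+1}-y^t\|_1<\infty$.*

**Proof** Let $K=2PC$ and $E(y)=\sum_{j=1}^PK^{-j}y_{(j)}$, where $y_{(1)}\ge\dots\ge y_{(P)}$ are the sorted coordinates. The sorted order maximizes this weighted sum over all orders. While a coordinate has rank $j$, lowering it lowers $E$ at rate $K^{-j}$.

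Fix consecutive terms $y,y'$. Let $\hat y$ be their coordinatewise maximum, let $j(p)$ be the rank of $p$ in $\hat y$ with ties broken arbitrarily, and put $d_p=\hat y_p-y_p$. Then

$$I:=E(\hat y)-E(y)\le\sum_pK^{-j(p)}d_p,\qquad J:=E(\hat y)-E(y')\ge K^{-P}\|\hat y-y'\|_1.$$

We claim that $J\ge2I$. This is clear if no coordinate rises. Otherwise, choose $p$ maximizing $K^{-j(p)}d_p$, and put $\tau=y'_p=\hat y_p$. By hypothesis, some coordinate $q$ moves a distance of at least $d_p/C>0$ above $\tau$. Then $\hat y_q>\tau$, so $j(q)<j(p)$. If $q$ were rising, we would have $K^{-j(q)}d_q\ge(K/C)K^{-j(p)}d_p$, contrary to the choice of $p$. So $q$ falls.

At most $j(p)-1$ coordinates of $\hat y$ exceed $\tau$. Passing from $\hat y$ to $y'$ by lowering $q$ first, we obtain

$$J\ge K^{-j(p)+1}d_p/C=2PK^{-j(p)}d_p\ge2I.$$

It follows that $E(y)-E(y')=J-I\ge\frac12K^{-P}\|\hat y-y'\|_1$. Since $E$ is bounded along the sequence, the total downward movement of all coordinates is finite. Since the sequence is bounded, so is the total upward movement. ∎

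### A.4 Theorem 1, Part 3

We consider iterations $t\ge1$. Unprimed quantities refer to iteration $t$, and primed ones to iteration $t+1$. Let $\delta\in(0,1]$ be the least of all the numbers $m_v/m_\alpha$, $m_v/m_e$ and $\rho_\alpha$, where $v\in\alpha$ and $v\in e$. Define *residuals* $r_v(x)=g_v(x)-s_e(x)$. By Line 4,

$$s'_e(x)-s_e(x)=\sum_{v\in e}\frac{m_v}{m_e}\,r_v(x).\tag{8}$$

**Levels.** For an assignment of a block, put $w=\langle s\rangle-G=\rho(\langle s\rangle-\ell)$. Equation 7 gives $w\ge0$, and Equation 6 gives $w'=w+\rho\langle r\rangle$. Define

$$\phi(\mu)=\langle(s-\mu)^+\rangle-w=G-\langle\min(s,\mu)\rangle.$$

This function is nonincreasing and 1-Lipschitz. On $(-\infty,\max_vs_v]$ it decreases strictly from $+\infty$ to $-w$. It therefore has a unique root $V$ in that interval, which we call the *level* of the assignment. From $\phi(V)=0$ we get

$$V-G=\langle(V-s)^+\rangle\ge0.\tag{9}$$

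Let $y^t$ list all the numbers $s^t_e(x)$, together with the levels of all assignments of all blocks. We verify the hypotheses of Lemma 1 for this sequence.

**Boundedness.** By Line 4 and Equation 7, the largest entry of $s^t$ is nonincreasing in $t$. It bounds $\ell$, $G$ and $V$ from above. Next, the mean of $\sum_\alpha m_\alpha\ell^t_\alpha$ over all assignments does not depend on $t$, because the multiplier terms cancel. This mean is a fixed positive combination of all the values $\ell^t_\alpha(\mathbf x)$. As these values are bounded above, they are also bounded below. Finally, $V\ge G\ge\ell$, and each entry of $s^{t+1}$ is an average of values of the functions $G^t_\alpha$. So $(y^t)$ is bounded.

**Three estimates.** Fix a threshold $\tau$, and write $\epsilon=\epsilon(\tau)$. For $\mu\ge\tau$ we have $\epsilon(\mu)\le\epsilon$, and hence:

- **(i)** $\phi'(\mu)\le\phi(\mu)+\epsilon-\rho\langle r\rangle$, by the formula for $w'$.
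- **(ii)** If $s'_e(x)\le\mu$, then $s_e(x)\le\mu+\epsilon$.
- **(iii)** Suppose $s'_e(x)\ge\tau$, and all residuals $r_v(x)$ with $v\in e$ are at most $A$, where $A\ge0$. Then they are all at least $-(A+\epsilon)/\delta$. This follows from Equation 8, since $s'_e(x)-s_e(x)\ge-\epsilon$.

**Residuals above the threshold.** List the pairs $(v,x)$ with $g_v(x)\ge\tau$ in nonincreasing order of $g_v(x)$. We show by induction that the $j$th pair has residual at most $(4/\delta^2)^j\epsilon$.

Let $(v,x)$ be the $j$th pair, and let $R=r_v(x)$. Put $A=(4/\delta^2)^{j-1}\epsilon$, which bounds the residuals of all earlier pairs, and $D=(A+\epsilon)/\delta$. We may assume $R>\epsilon/\delta$, as otherwise the claim holds. Choose an assignment of the block of $v$ with $x_v=x$ and $G=g_v(x)\ge\tau$. Each end $u$ of the block falls under one of two cases.

- If $s'_u>G$, then the largest of the max-marginals that Line 4 averages to form $s'_u$ exceeds $G$. It belongs to an earlier pair. All residuals for that constraint and state are thus at most $A$, and (iii) gives $r_u\ge-D$.
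- If $s'_u\le G$, then (ii) and (A) give $r_u\ge G-s_u\ge-\epsilon\ge-D$.

Hence $\langle r\rangle\ge\delta R-D$. Equation 9 gives $V-G\ge\delta(G-s_v)=\delta R>\epsilon$. So $\mu=V-\epsilon$ exceeds $\tau$, and the definition of $\epsilon$ implies $V'\ge\mu$. Since $\phi(\mu)\le\epsilon$, estimate (i) yields

$$0\le\phi'(\mu)\le2\epsilon-\rho(\delta R-D).$$

Using $\rho\ge\delta$ and $A\ge\epsilon$, we obtain $R\le(A+3\epsilon)/\delta^2\le4A/\delta^2$. This completes the induction.

Let $C_1=(4/\delta^2)^N$, where $N$ is the total number of pairs $(v,x)$, and put $D_1=2C_1\epsilon/\delta$. If $s'_e(x)\ge\tau$, then the largest $g_v(x)$ with $v\in e$ is at least $\tau$. Together with (iii) and Equation 8, this shows that

$$s'_e(x)\ge\tau\quad\Longrightarrow\quad|r_v(x)|\le D_1\ \text{ for all }v\in e,\quad\text{and}\quad s'_e(x)-s_e(x)\le D_1.\tag{10}$$

**Rising coordinates.** If an entry $s_e(x)$ rises, take $\tau=s'_e(x)$. By Equation 10, it rises by at most $(2C_1/\delta)\,\epsilon(\tau)$.

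Suppose instead that a level rises, and take $\tau=V'>V\ge G$. Since $V'\le\max_vs'_v$, at least one end of the block has $s'_v\ge\tau$. For each such end, Equation 10 gives
$$r_v+\min(s_v,\tau)\ge\tau-2D_1.$$
For each other end, (ii) and (A) give
$$r_v+\min(s_v,\tau)\ge g_v-\epsilon\ge G-2D_1.$$
Averaging over the ends, and using $\phi(\tau)=G-\langle\min(s,\tau)\rangle$, we find

$$\langle r\rangle\ge\phi(\tau)+\delta(\tau-G)-2D_1.$$

Substituting into (i),

$$0=\phi'(\tau)\le(1-\rho)\phi(\tau)+\epsilon-\rho\big[\delta(\tau-G)-2D_1\big].$$

As $\tau>V$, we have $\phi(\tau)\le0$. Therefore $\delta(\tau-G)\le2D_1+\epsilon/\delta\le3D_1$, and

$$V'-V\le\tau-G\le(6C_1/\delta^2)\,\epsilon(\tau).$$

**Conclusion.** Lemma 1 applies with $C=6C_1/\delta^2$, so the changes in $y^t$ are summable. Now take $\tau$ below all coordinates of $y$ and $y'$. Then $\epsilon=\|y'-y\|_\infty$, and Equation 10 shows that all residuals are absolutely summable over $t$. Since $\lambda'_v-\lambda_v=m_v(s'_e-s_e-r_v)$, the changes in $\lambda$ and $\theta$ are absolutely summable as well.

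Thus $s$, $\lambda$ and $\theta$ converge. Max-marginals are continuous in $\theta$, and the residuals tend to zero, so $g_v=s_e$ in the limit. Summing Line 6 over $v\in e$ gives the remaining condition of Equation 3. ∎

### A.5 Corollaries 1 and 2

For Corollary 1, start Algorithm 1 at a minimizer of $\mathsf{dual}$. By Theorem 1, $U_t^\star=\mathsf{lp}^\star$ for all $t$, and the limit is a weighted REC-I compensation with this bound. By Proposition 2, none has a smaller bound. ∎

For Corollary 2, add a small positive number to each $c_{ia}$, so that all three inequalities become strict. Give each factor its own copies of its variables, and let one constraint tie each original variable to all of its copies. Make each factor a block, with

$$\rho_a=1-\frac{\sum_{i\in a}c_{ia}}{\kappa_a},\qquad m_{ia}=\frac{c_{ia}\,\rho_a}{1-\rho_a}.$$

Its ends then have $c_v=c_{ia}$, and $\mathsf{c\text{-}map}_a=\kappa_aG_a$. Make each original variable a block with no factors, with $\rho_i=1$ and $m_i=\kappa_i+\sum_{a\ni i}c_{ia}$. In the limit of Algorithm 1, $G_i=s_i$. On valid assignments, Equation 3 gives

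$$F=\sum_a\kappa_aG_a+\sum_im_is_i-\sum_i\sum_{a\ni i}c_{ia}s_i=\sum_a\kappa_aG_a+\sum_i\kappa_is_i.$$

So $b_a=G_a$ and $b_i=s_i$ satisfy Equation 4.

In the tree-reweighted case, absorb unary factors into edge factors. Here $\kappa_{ij}>0$ is the probability that a random spanning tree contains edge $ij$, and $\kappa_i=1-\sum_j\kappa_{ij}$. We orient the trees, as in [14], by choosing a root uniformly among the $n$ vertices. Let $p_{i\to j}$ be the probability that $i$ is the parent of $j$. Then $p_{i\to j}+p_{j\to i}=\kappa_{ij}$, and
$$\kappa_i+\sum_jp_{i\to j}=1-\sum_jp_{j\to i}=1/n.$$
The hypothesis therefore holds with $c_{i,ij}=(1-\gamma)p_{i\to j}$ for small $\gamma>0$. ∎

### A.6 Theorem 2

By (B), Equation 5 acts on each block by the map $G\mapsto\rho\ell+(1-\rho)\langle h\rangle$, where $\ell$ is fixed. Each $h_v(x)$ is a maximum of values of $G$. The map therefore preserves pointwise order and is a contraction with ratio $1-\rho$ in the maximum norm. This proves Part 2.

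Initially $h_v\le g_v=s_e$, so $G^1\le G^0$. Order preservation gives $G^{t+1}\le G^t$ for all $t$. Moreover, $G^0\ge\ell$ by the proof of Proposition 2. At a valid assignment, $h_v(x_v)\ge G(\mathbf x)$, so the inequality $G(\mathbf x)\ge\ell(\mathbf x)$ is preserved there. Summing over blocks proves Part 1.

For Part 3, $\ell\le(G^0)^\star$ and $h_v\le(G^0)^\star-\Delta_v$. Hence
$$(G^1)^\star\le(G^0)^\star-(1-\rho)\sum_{v\in\alpha}\frac{m_v}{m_\alpha}\Delta_v.$$
Multiply by $m_\alpha$ and sum over the blocks. ∎

### A.7 Theorem 3

We first restrict all maximizations to $T\cup Y$, in which every state of every variable occurs. The model and the initialization $\theta=0$ are invariant under permuting the constraints. They are also invariant under exchanging every $X_e$ with $X'_e$ while exchanging states $1$ and $2$. The updates preserve these symmetries, so the parameters always have the form

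$$\begin{aligned}
\theta(X_e=0)=\theta(X'_e=0)&=s_0/2,\\
\theta(X_e=1)=\theta(X'_e=2)&=s_1/2+d,\\
\theta(X_e=2)=\theta(X'_e=1)&=s_1/2-d.
\end{aligned}$$

Put $\ell=34d-1$. Every assignment in $Y$ has compensated value $y=\ell+19s_1$. Let $b$ be the largest compensated value in $T$ with $X'_e=1$. Then $\mathsf{c\text{-}map}(X_e=1)=y$ and $\mathsf{c\text{-}map}(X'_e=1)=\max(y,b)$. With primes now denoting the next iterate, Equation 2 with $\eta=\frac14$ reads

$$d'=d+\frac{(b-y)^+}{80},\qquad s_1'=\frac{y+\max(y,b)}{40},\qquad s_0'=\frac{\mathsf{c\text{-}map}(X_e=0)}{20}.$$

As long as $s_0=0$ and $s_1/2-d\le0$, we have $b=s_1/2-d$ and $s_0'=0$. The first iterates are exactly:

| $t$ | $d$ | $s_1$ | $y$ | $b$ |
|---|---|---|---|---|
| 0 | 0 | 0 | −1 | 0 |
| 1 | 0.0125 | −0.025 | −1.05 | −0.025 |
| 2 | 0.0253125 | −0.026875 | −0.65 | −0.03875 |

At $t=3$ we get $d=0.032953125$ and $\ell=0.12040625$. Since $d$ never decreases, $\ell$ is at least this large from then on.

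Because $d\ge0$, every assignment in $T$ has compensated value at most $19\max(s_0,s_1)$. State $0$ occurs only in $T$, so $s_0'\le0.95\max(s_0,s_1)$. Also $s_1'\ge y/20=0.05\ell+0.95s_1$. For $t\ge3$, it follows that

$$s_0'-s_1'\le0.95\,(s_0-s_1)^+-0.006.$$

After finitely many iterations, therefore, $s_0\le s_1$ holds permanently. All values in $T$ are then at most $19s_1<y$. So $d$ stops changing, and $\mathsf{c\text{-}map}^\star=y$.

With $d$ fixed, the remaining updates $s_1'=y/20$ and $s_0'=\mathsf{c\text{-}map}(X_e=0)/20$ form a contraction with ratio $0.95$ in the maximum norm. The parameters thus converge to a fixed point of Equation 2, which satisfies Equation 1. In the limit $s_1=\ell$, and the bound is $y/20=\ell>0.12$.

This trajectory is bounded. For all sufficiently large finite $M$, no assignment outside $T\cup Y$ attains a max-marginal anywhere along it. The unrestricted algorithm therefore follows the same trajectory. ∎
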